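# Uncomputable Log-Determinant Rates and Prescribed Limiting Spectra of Zero-Padded Multichannel Convolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The exponential of a zero-padded convolution has a log-determinant per pixel that can be read off its kernel. This paper asks which other functions of a convolution allow that number to be computed in the limit of large square images. For layers $f(\mathbf M)$, where $f$ is a power series with computable real coefficients and $f(0)=1$, and $\mathbf M$ is a rational $3\times3$ convolution with any number of channels, there is a dichotomy. If $f$ is the exponential of another series on the disk allowed by the norm constraint, the limit is always computable. Otherwise the possible limits are exactly the limit-computable reals, which include uncomputable ones. Standard convolutions fall in the second case. In addition, we construct one line of real $3\times3$ multichannel kernels whose limiting spectra include every conjugation-symmetric compact subset of the closed unit disk that contains the origin and the unit circle. Such a set comes from a rational kernel if and only if it is limit computable.

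## 1 Introduction

A linear layer in a normalizing flow contributes its log-determinant to the likelihood. Convolutions share their weights over all image sizes and likelihoods are reported per dimension, so a natural quantity is the log-determinant per pixel on large images. We call its limit the *rate* of the layer.

Known invertible convolutions have simple rates because they restrict the layer. The kernel is $1\times1$ (Kingma and Dhariwal, 2018), a product of autoregressive kernels (Hoogeboom et al., 2019), or applied with periodic padding (Karami et al., 2019). Hoogeboom et al. (2020) keep an arbitrary zero-padded convolution $\mathbf M$ and use $\exp(\mathbf M)$, whose log-determinant is a trace. One would like a formula for $\mathbf M$ itself. This is also a classical problem about Toeplitz matrices. It asks for a two-dimensional Szegő theorem without conditions on the symbol, and it is tied to the problem of describing the limiting spectrum. For one-dimensional single-channel signals, that spectrum is a point or a finite union of analytic arcs (Schmidt and Spitzer, 1960).

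In this paper we show that the characteristic polynomial of a zero-padded $3\times3$ convolution with many channels can be *programmed* (Theorem 1). This has two consequences on square images.

- **Rates (Theorem 2).** The rates of rational convolutions that are invertible at every size are exactly the limit-computable reals. Hence no formula that can be evaluated to arbitrary precision covers them all. The same holds for every computable real power series layer with $f(0)=1$, unless $f$ is an exponential on the disk allowed by the norm constraint.
- **Spectra (Theorem 3).** Apart from one added circle and its center, the limiting spectrum can be any conjugation-symmetric compact set. With real weights, a fixed number of channels suffices for all such sets.

The kernels are fine-tuned, and we make no claim about generic, single-channel or well-conditioned ones.

## 2 Background

### 2.1 Zero-Padded Convolutions and Their Rates

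A *kernel* $\mathbf m$ with $c$ channels consists of nine matrices $\mathbf m_a\in\mathbb R^{c\times c}$, indexed by $a\in\{-1,0,1\}^2$. It is *rational* if all entries are. Throughout, $b=n-1$. On the grid $\{0,\dots,b\}^2$ the kernel acts by

$$(\mathbf M_n\mathbf x)(p)=\sum_a \mathbf m_a\,\mathbf x(p+a),$$

where $\mathbf x$ is zero outside the grid. We write $\|\mathbf m\|=\sup_n\|\mathbf M_n\|_2$.

Let $f(z)=\sum_k f_kz^k$ converge for $|z|<\rho$, where $0<\rho\le\infty$, and let $\|\mathbf m\|<\rho$. The layer $f(\mathbf M)$ *has rate* $\xi\in\mathbb R$ if $f(\mathbf M_n)$ is invertible for every $n\ge1$ and

$$\frac1{n^2}\log|\det f(\mathbf M_n)|\longrightarrow\xi .$$

For instance, $\exp(\mathbf M)$ has rate $\operatorname{Tr}\mathbf m_{(0,0)}$. A compact set is the *limiting spectrum* of $\mathbf m$ if the sets of eigenvalues of $\mathbf M_n$ converge to it in the Hausdorff metric.

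### 2.2 Computable and Limit-Computable Numbers

A real number is *computable* if an algorithm approximates it to any requested precision. It is *limit computable* if it is the limit of a computable sequence of rationals, with no guarantee on the speed. The sum of $4^{-k}$ over the indices $k$ of halting Turing machines is limit computable but not computable. Likewise, a compact subset of $\mathbb C$ is limit computable if it is the Hausdorff limit of a computable sequence of finite sets of points with rational coordinates.

A *counter machine* is a finite flowchart with finitely many registers that hold nonnegative integers. A step either increments a register, or tests it for zero and decrements it if it is positive. Every computable function is computed by a counter machine (Minsky, 1967). We also allow steps that emit a letter, so a counter machine can emit any word that depends computably on its input.

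## 3 The Programmable Convolution

Both applications rest on the following exact formula.

**Theorem 1:** Let $0<\varepsilon\le1$ be rational, let $L>0$ be limit computable, let $Q_0,Q_1,\ldots\in\mathbb Z[t,\alpha]$ be a computable sequence, and let $H:\mathbb N\to\mathbb N$ be computable. Then there are rational kernels $\mathbf m^{(0)},\mathbf m^{(1)}$ and integers $T_n\ge1$, $i_n\ge0$ with

$$T_n/n^2\to L,\qquad i_n\to\infty,\qquad H(i_n)\le n\ \text{ for large } n,$$

such that the following holds. For every $\alpha\in[0,1]$, the kernel $\mathbf m=\mathbf m^{(0)}+\alpha\mathbf m^{(1)}$ satisfies $\|\mathbf m\|\le1+\varepsilon$ and

$$\det(\mathbf I-t\mathbf M_n)=1-t^{T_n}Q_{i_n}(t,\alpha),\tag{1}$$

except at finitely many $n$, where the determinant is identically $1$.

We first turn a finite automaton that walks on the image into a convolution. We then let the automaton run programs, and finally give a program with a single cycle of the right length.

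### 3.1 Walkers as Convolutions

A *walker* has finitely many states and a position $(x,y)$ on the grid. Each state does one of four things:

- It *moves* by a fixed unit step along an axis and passes to a fixed state. The walker dies if it leaves the grid.
- It *tests* one of $x=0$, $x=b$, $y=0$, $y=b$, and chooses the next state accordingly.
- It *emits* a fixed letter and passes to a fixed state. A *letter* is a $3\times3$ matrix with entries in $\{0,\pm1,t,\alpha\}$.
- It *stops*.

A *configuration* is a state together with a position, and a *cycle* is a periodic orbit of configurations. A cycle $C$ has a length $\ell_C$. We write $\mathbf A_C$ for the product of its letters from any starting point, with later letters on the left.

**Lemma 1:** Consider a walker with $N$ states, a rational $0<\varepsilon\le1$, and an integer $D$ with

$$(1+\varepsilon/2)^{D-2}\ge(36N/\varepsilon)^2.\tag{2}$$

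There are rational kernels $\mathbf m^{(0)},\mathbf m^{(1)}$ such that for all $\alpha\in[0,1]$ and all $n$, the kernel $\mathbf m=\mathbf m^{(0)}+\alpha\mathbf m^{(1)}$ satisfies $\|\mathbf m\|\le1+\varepsilon$ and

$$\det(\mathbf I-t\mathbf M_n)=\prod_{\text{cycles }C}\det\big(\mathbf I_3-t^{D\ell_C}\mathbf A_C\big).\tag{3}$$

*Proof.* Attach a copy of $\mathbb C^3$ to each configuration, which gives an image with $3N$ channels. Let $\mathbf W$ send the vector at a configuration to the next configuration, multiplied by the emitted letter if there is one. If there is no next configuration, the vector is discarded.

The matrix $\mathbf W$ is block triangular with respect to the strongly connected components of the configuration graph. Each configuration has at most one successor, so the components that contain an edge are the cycles. Hence $\det(\mathbf I-t^D\mathbf W)$ is the right side of (3).

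Zero padding provides the tests. If $\mathbf S$ is the zero-padded shift that increases $x$, then $\mathbf S\mathbf S^{\mathrm T}$ projects onto $\{x>0\}$ and $\mathbf S^{\mathrm T}\mathbf S$ projects onto $\{x<b\}$. Subtracting from $\mathbf I$ gives the complementary projections, and the same applies to $y$. Therefore

$$t^D\mathbf W=\sum_{k} w_k\,t^{d_k}\,\mathbf E_k\otimes\mathbf F_k\mathbf G_k,$$

with at most nine terms per state. Here $w_k\in\{\pm1,\alpha\}$, $d_k\in\{D,D+1\}$, the matrix unit $\mathbf E_k$ sends one channel to one channel, and each of $\mathbf F_k,\mathbf G_k$ is a unit shift or the identity. The list of terms does not depend on $n$.

Put $\gamma=1+\varepsilon/2$ and $\eta=\varepsilon/(36N)$. For each $k$, add $d_k-1$ new channels and use them to form a path of $d_k$ arrows from the source channel of $\mathbf E_k$ to its target channel. Let the arrows apply, in order,

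$$\eta\,\mathbf G_k,\quad\gamma\mathbf I,\ \dots,\ \gamma\mathbf I,\quad w_k\eta^{-1}\gamma^{2-d_k}\,\mathbf F_k .$$

Let $\mathbf M_n$ be the sum of all arrows. It is a zero-padded $3\times3$ convolution whose kernel is affine in $\alpha$ with rational coefficients.

The middle arrows have distinct sources and distinct targets, so their sum has norm at most $\gamma$. There are at most $18N$ other arrows, each of norm at most $\eta$ by (2). Thus $\|\mathbf m\|\le1+\varepsilon$.

Finally, the block of $\mathbf M_n$ on the new channels is nilpotent. The corresponding block of $\mathbf I-t\mathbf M_n$ therefore has determinant $1$, and its Schur complement is $\mathbf I-t^D\mathbf W$. ∎

**Polynomials as words.** We use six letters, acting on $(v_1,v_2,v_3)$:

$$v_2\leftarrow v_1,\qquad v_2\leftarrow tv_2,\qquad v_2\leftarrow\alpha v_2,\qquad v_3\leftarrow v_3\pm v_2,\qquad (v_1,v_2,v_3)\leftarrow(v_3,0,0).$$

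Write $Q\in\mathbb Z[t,\alpha]$ as a sum of terms $\pm t^j\alpha^k$, with repetitions. The *word of $Q$* builds each monomial in $v_2$, adds it to or subtracts it from $v_3$, and ends with the last letter. Its product $\mathbf A$ has image in the first axis and maps $(1,0,0)$ to $(Q,0,0)$. Hence for every scalar $s$,

$$\det(\mathbf I_3-s\mathbf A)=1-sQ.\tag{4}$$

### 3.2 Programs as Walkers

A *program* is a finite flowchart that acts on one integer $X\in\{1,\dots,b\}$. It may emit letters, stop, and use the following instructions, where $p$ is a prime:

- $\mathrm{Mul}(p)$ replaces $X$ by $pX$ if $pX\le b$. Otherwise it *fails* and leaves $X$ unchanged.
- $\mathrm{Div}(p)$ replaces $X$ by $X/p$ if $p$ divides $X$. Otherwise it *fails* and leaves $X$ unchanged.
- $\mathrm{Sweep}$ replaces $X$ by $1$.

The flowchart may branch on failure. A cycle of a program is a periodic orbit of pairs (flowchart node, $X$).

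**Lemma 2:** Fix a program. For every integer $\sigma\ge1$ there is a walker with $O(\sigma)$ states whose cycles, for every $n$, correspond one-to-one to those of the program and emit the same letters. For fixed $\sigma$, the walker spends $4bX/\sigma+O(n)$ steps on a Sweep from $X$, and $O(n)$ steps on any other instruction. *Proof: see Appendix A.*

Following Minsky, we regard the exponent $r_p$ of the prime $p$ in $X$ as a register. Then Mul and Div execute the steps of a counter machine, as long as $X$ stays at most $b$. To *clear* $r_p$ is to repeat $\mathrm{Div}(p)$ until it fails.

### 3.3 Measuring a Fraction of the Image

To obtain a cycle of the right length, the program must enter Sweep with $X\approx\theta b$ for a prescribed $\theta$. The difficulty is that $X$ is also its entire memory, so it cannot store $b$ in a register and multiply. Instead, it tunes a small odd value of $X$ until $b/X$ is nearly a power of two. It then shifts $\log_2X$ by about $\log_2\theta$ modulo $1$, and doubles $X$ as often as possible.

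*Proof of Theorem 1.*

**Ingredients.** Choose a rational $\kappa>0$ such that $\theta=L/(4\kappa)$ lies in $(\tfrac12,1)$. Take a computable sequence of rationals $\theta_i\in(\tfrac12,1)$ that converges to $\theta$. Since $\log_23$ and $\log_27$ are irrational, a search computes integers $s_i\ge1$ and $e_i\ge0$ with

$$\delta_i:=(s_i\log_23\bmod 2)\in\Big(0,\frac1{i+2}\Big),\qquad \operatorname{dist}\big(e_i\log_27+\log_2\theta_i,\ \mathbb Z\big)<\frac1{i+2}.\tag{5}$$

Let $Y$ be a counter machine that does not use $r_2,r_3,r_{11}$ and behaves as follows. Started with $r_{13}=i$ and all other registers zero, it emits the word of $Q_i$. It halts with $r_5=s_i-1$, $r_7=e_i$ and all other registers zero. The *clocked run* of $Y$ increments $r_{11}$ before every step.

Let $G_i$ be a computable sequence of integers such that $G_i$ is at least

1. $H(i)$,
2. every value of $X$ in the clocked run of $Y$ from $X=13^i$, with no bound imposed on $X$, and
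3. $3^{s_i(1+1/\delta_i)}\,11^{s_i}\,7^{e_i}$.

Let $Z$ be a counter machine that starts with zero registers and, for $i=1,2,\dots$, computes $G_i$ in a scratch register, counts it down, and then increments $r_{13}$. It does nothing else to $r_{13}$. Let $q$ be a prime larger than all primes used by $Y$ and $Z$.

> **Algorithm 1.** A Mul that fails stops the program, unless it is the condition of a loop.
>
> 1. Repeat $\mathrm{Mul}(q)$ until it fails.
> 2. While $\mathrm{Div}(q)$ succeeds, execute the next step of $Z$. Then clear the registers of $Z$ other than $r_{13}$.
> 3. Execute the clocked run of $Y$. Then clear $r_{11}$.
> 4. Set $\beta\leftarrow\mathrm{Probe}$. Repeat Advance until $\mathrm{Probe}\ne\beta$.
> 5. Clear $r_7$.
> 6. Repeat $\mathrm{Mul}(2)$ until it fails.
> 7. Sweep, and go to line 1.
>
> **Probe:** Repeat $\mathrm{Mul}(2)$ until it fails. Clear $r_2$. Return the parity of the number of successful doublings.
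>
> **Advance:** Do $\mathrm{Mul}(3)$. While $\mathrm{Div}(5)$ succeeds, do $\mathrm{Mul}(3)$ and $\mathrm{Mul}(11)$. While $\mathrm{Div}(11)$ succeeds, do $\mathrm{Mul}(5)$.

The bit $\beta$, the parity, and the control states of $Y$ and $Z$ are stored in the flowchart.

**There is at most one cycle.** Formula (3) counts all cycles, including those unreachable from the intended start, so we consider every node and every $X$. Each loop in lines 1–6 changes some register strictly monotonically from one complete pass to the next. In the main loops of lines 2, 3 and 4 these registers are $r_q$, $r_{11}$ and $r_3$. In every other loop it is the register named in the condition. All registers are bounded because $X\le b$.

So from any configuration the program stops or reaches line 7, after which it is at line 1 with $X=1$. The run from this last configuration is therefore the only possible cycle. It is a cycle unless it stops.

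**Lines 1–3.** Follow this run. Line 1 produces $X=q^j$ with $j=\lfloor\log_qb\rfloor$. Each pass of line 2 divides by $q$ and then multiplies by at most a smaller prime, so no Mul fails there. Thus $Z$ makes exactly $j$ steps, and line 2 ends with $X=13^i$ for some $i=i_n$. Since $j\to\infty$, also $i_n\to\infty$.

Let $n$ be so large that $i\ge1$. Then $G_i\le j\le b$. In particular $H(i)\le n$, and line 3 does not stop. It emits the word of $Q_i$ and ends with $X=5^{s_i-1}7^{e_i}$.

**Lines 4–6.** Put $u=\log_2(b/X)$ and let $\{u\}$ be its fractional part. For odd $X$, Probe returns $\lfloor u\rfloor\bmod2$ and restores $X$. Advance multiplies $X$ by $3^{s_i}$, which decreases $u$ by $\delta_i$ modulo $2$.

If $u_0$ is the value of $u$ at the start of line 4, the parity first changes in pass number $\lfloor\{u_0\}/\delta_i\rfloor+1\le1+1/\delta_i$. Up to and including that pass, $X\le G_i\le b$ outside Probe, so the program does not stop. After that pass,

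$$\{u\}\in[1-\delta_i,1).$$

Line 5 increases $u$ by $e_i\log_27$. By (5), we now have $u\equiv-\log_2\theta+o(1)$ modulo $1$. Since $-\log_2\theta\in(0,1)$, this gives $\{u\}\to-\log_2\theta$. Line 6 doubles $X$ exactly $\lfloor u\rfloor$ times, and ends with

$$X=b\,2^{-\{u\}}=(\theta+o(1))\,b .$$

**The length of the cycle.** Along the run, $X\le b$ is a product of powers of $h$ fixed primes. A cycle repeats no configuration, so it executes $O((\log n)^h)$ instructions, exactly one of which is a Sweep. By Lemma 2, the cycle of the walker has length

$$\ell_n=\frac{4(\theta+o(1))b^2}{\sigma}+O\big(n(\log n)^h\big)=\Big(\frac{4\theta}\sigma+o(1)\Big)n^2 .$$

The walker has $O(\sigma)$ states, so we can fix a large $\sigma$ for which $D=\kappa\sigma$ is an integer satisfying (2). Apply Lemma 1 and set $T_n=D\ell_n$. Then $T_n/n^2\to4\kappa\theta=L$.

Whenever the cycle exists, even for small $n$, it emits exactly the word of $Q_{i_n}$. Then (3) and (4) give (1). For the finitely many remaining $n$ the product (3) is empty, and $T_n,i_n$ may be chosen arbitrarily. ∎

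## 4 Power Series Layers

Any power series in a convolution can be applied to an image by repeated convolutions, just as the exponential can. The next theorem shows what distinguishes exponentials among these layers.

**Theorem 2:** Let $f(z)=1+\sum_{k\ge1}f_kz^k$ converge for $|z|<\rho$, where $0<\rho\le\infty$ and $(f_k)$ is a computable sequence of reals. Consider all rational kernels with $\|\mathbf m\|<\rho$ and any number of channels.

- **(a)** If $f$ has no zero in $|z|<\rho$, or equivalently $f=\exp g$ for a power series $g$ on that disk, then every layer $f(\mathbf M)$ has a rate, and the rate is computable.
- **(b)** Otherwise, a real number is the rate of some layer $f(\mathbf M)$ if and only if it is limit computable.

*Proof.* Part (a) is the standard trace argument. Take $g=\sum_{k\ge1}g_kz^k$ with $g(0)=0$. Its coefficients are real and can be computed from those of $f$. Then $\log\det f(\mathbf M_n)=\sum_kg_k\operatorname{Tr}\mathbf M_n^k$.

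A pixel at distance at least $k$ from the border contributes the rational number

$$\tau_k=\sum_{a_1+\dots+a_k=0}\operatorname{Tr}(\mathbf m_{a_1}\cdots\mathbf m_{a_k})$$

to $\operatorname{Tr}\mathbf M_n^k$. Every pixel contributes at most $c\|\mathbf m\|^k$ in absolute value. By dominated convergence the rate is $\sum_kg_k\tau_k$. Cauchy's estimate bounds these terms by a geometric sequence, so the sum is computable.

For (b), first suppose that $f(\mathbf M)$ has a rate. The series for $f(\mathbf M_n)$ has a geometric tail bound that is uniform in $n$, and its determinant is nonzero. So we can compute $n^{-2}\log|\det f(\mathbf M_n)|$ to within $1/n$, and the rate is limit computable.

Conversely, let $\xi$ be limit computable. Choose a rational $0<r<\rho$ such that $f$ has a zero in $|z|<r$ and none on $|z|=r$. By Jensen's formula,

$$J:=\frac1{2\pi}\int_0^{2\pi}\log|f(re^{\mathrm i\phi})|\,\mathrm d\phi=\sum_{f(\zeta)=0,\ |\zeta|<r}\log\frac r{|\zeta|}>0,$$

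where zeros are counted with multiplicity. The integrand is computable and Lipschitz, so $J$ is computable.

Near a zero of $f$, choose $\omega=\omega_1+\mathrm i\omega_2$ with rational coordinates, $|\omega|<\rho$ and $0<|f(\omega)|<1$. The $1\times1$ kernel

$$\begin{pmatrix}\omega_1&-\omega_2\\ \omega_2&\omega_1\end{pmatrix}$$

has norm $|\omega|$. Its layer has the computable rate $-\mu:=2\log|f(\omega)|<0$. Choose an integer $k\ge0$ with $\xi+k\mu>0$.

Apply Theorem 1 with $L=(\xi+k\mu)/J$, all $Q_i=1$, $H=0$, $\alpha=0$, and $\varepsilon$ so small that $r(1+\varepsilon)<\rho$. For every $n$, the determinant $\det(\mathbf I-t\mathbf M_n)$ is $1-t^{T_n}$ or $1$. So the nonzero eigenvalues of $\mathbf M_n$, if there are any, are the $T_n$-th roots of unity, each once.

Hence $f(r\mathbf M_n)$ is invertible for every $n$. Since $f(0)=1$, for large $n$ we obtain a Riemann sum:

$$\frac1{n^2}\log|\det f(r\mathbf M_n)|=\frac1{n^2}\sum_{z^{T_n}=1}\log|f(rz)|\longrightarrow LJ=\xi+k\mu .$$

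The direct sum of $r\mathbf m$ with $k$ copies of the $1\times1$ kernel has norm less than $\rho$, and its layer has rate $\xi$. ∎

**Standard convolutions.** Every convolution has the form $\mathbf I+\mathbf M$. Taking $f(z)=1+z$ and $\rho=\infty$ shows that the rates of rational $3\times3$ convolutions are exactly the limit-computable reals. Each individual determinant can of course be computed. But when the rate is uncomputable, no algorithm can tell how large the image must be for the log-determinant per pixel to come within a given distance of its limit.

**Residual layers.** For $f(z)=1+z$, case (a) holds precisely when $\rho\le1$. The Lipschitz bound of invertible residual networks (Behrmann et al., 2019) is therefore the exact threshold for computable rates, already for linear blocks.

**Truncated exponentials.** In practice the exponential is replaced by $\sum_{k\le T}z^k/k!$ with $T\ge1$. This polynomial has zeros, so without a norm constraint it falls in case (b). Its coefficients are positive and nonincreasing, so by the Eneström–Kakeya theorem it has no zero in $|z|<1$. The norm bound of $0.9$ used by Hoogeboom et al. (2020) places it in case (a).

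## 5 Limiting Spectra

Let $\mathbb T$ be the unit circle. Call a compact subset of the closed unit disk *admissible* if it contains $\mathbb T\cup\{0\}$ and is symmetric under complex conjugation. The symmetry is necessary for any limiting spectrum of a real kernel.

**Theorem 3:**

- **(a)** There are two fixed rational kernels $\mathbf m^{(0)},\mathbf m^{(1)}$ such that every admissible set is the limiting spectrum of $\mathbf m^{(0)}+\alpha\mathbf m^{(1)}$ for some $\alpha\in[0,1]$.
- **(b)** An admissible set is the limiting spectrum of a rational kernel if and only if it is limit computable.

We need one fact about zeros of polynomials.

**Lemma 3:** Let $P_n$ be polynomials of degree at most $n$, with leading coefficient of modulus at least $1$, and with coefficients whose moduli sum to at most $n$. Suppose that their zero sets converge to an admissible set $K$. If $\nu_n$ are integers with $\nu_n/n^2\to1$, then the zero sets of $\lambda^{\nu_n}-P_n(\lambda)$ also converge to $K$. *Proof: see Appendix B.*

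*Proof of Theorem 3.* Consider any computable sequence $P_i\in\mathbb Z[\lambda,\alpha]$, where $P_i$ has degree $d_i$ in $\lambda$ and the coefficient of $\lambda^{d_i}$ is a nonzero integer. Apply Theorem 1 with $\varepsilon=L=1$ and

$$Q_i(t,\alpha)=t^{d_i}P_i(1/t,\alpha),$$

taking for $H(i)$ the sum of $d_i$ and the moduli of all coefficients of $P_i$. Add one channel on which the kernel vanishes, so that $0$ is an eigenvalue. By (1), for large $n$ the eigenvalues of $\mathbf M_n$ are $0$ and the solutions of

$$\lambda^{T_n+d_{i_n}}=P_{i_n}(\lambda,\alpha).$$

Lemma 3 now gives the following statement.

> $(*)$ If $\alpha\in[0,1]$ and the zero sets of $P_i(\cdot,\alpha)$ converge to an admissible set $K$, then $K$ is the limiting spectrum of $\mathbf m^{(0)}+\alpha\mathbf m^{(1)}$.

**Part (b).** Let $F_i\to K$ be a computable sequence of finite sets with rational coordinates. Since $K$ is symmetric, we may replace $F_i$ by its union with its conjugate. Let $P_i$ be $\prod_{\zeta\in F_i}(\lambda-\zeta)$ with denominators cleared, and use $(*)$ with $\alpha=0$.

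Conversely, the eigenvalues of a rational matrix $\mathbf M_n$ can be computed to within $1/n$. So the limiting spectrum of a rational kernel is limit computable.

**Part (a).** We store the set in $\alpha$ and let the polynomials decode it. Let $\Gamma_i$ consist of the points of the closed unit disk whose coordinates are multiples of $1/(i+1)$, and put $d_i=|\Gamma_i|$. Let $\mathcal F_i$ be the finite family of symmetric subsets of $\Gamma_i$ that contain $0$. For $F\in\mathcal F_i$, the polynomial

$$P_{i,F}(\lambda)=\lambda^{d_i-|F|}\prod_{\zeta\in F}(\lambda-\zeta)$$

is monic of degree $d_i$, has rational coefficients, and has zero set $F$.

To each tuple $(F_0,\dots,F_i)\in\mathcal F_0\times\dots\times\mathcal F_i$, assign computably a closed interval $I(F_0,\dots,F_i)\subset[0,1]$ of positive length with rational endpoints. Make the intervals of each level $i$ disjoint, and place each inside the interval of its parent tuple.

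On the union of the level $i$ intervals, the map that sends $\alpha\in I(F_0,\dots,F_i)$ to $P_{i,F_i}$ is continuous. Apply the Weierstrass approximation theorem to its non-leading coefficients. By continuity of roots we obtain $R_i\in\mathbb Q[\lambda,\alpha]$, monic of degree $d_i$ in $\lambda$, with this property: for all tuples and all $\alpha\in I(F_0,\dots,F_i)$, the zero set of $R_i(\cdot,\alpha)$ is within Hausdorff distance $1/(i+1)$ of $F_i$.

For a given candidate $R_i$, the property is a first-order sentence over the ordered field of reals. Such sentences are decidable (Tarski, 1951), so $R_i$ can be found by search. Clear its denominators to get $P_i$. This fixes $\mathbf m^{(0)}$ and $\mathbf m^{(1)}$.

Now let $K$ be any admissible set. The sets

$$F_i=\{\zeta\in\Gamma_i:\operatorname{dist}(\zeta,K)\le2/(i+1)\}$$

belong to $\mathcal F_i$ and converge to $K$. Choose $\alpha$ in the intersection of the nested intervals $I(F_0,\dots,F_i)$. The zero sets of $P_i(\cdot,\alpha)$ converge to $K$, and $(*)$ applies. ∎

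**Remark 1:** The circle and its center can be moved out of any bounded window. Let $K_0\subset\mathbb C$ be compact and symmetric, and let $\Omega\supset K_0$ be bounded. Choose a real $z_0\notin\overline\Omega$ and a radius $R$ such that $\Omega\subset\{|\lambda-z_0|<R\}$. Apply Theorem 3(a) to $R^{-1}(K_0-z_0)\cup\mathbb T\cup\{0\}$. The limiting spectrum of $z_0\mathbf I+R\,\mathbf M$ then meets $\Omega$ in exactly $K_0$. For example, $K_0$ can be a Cantor set on the real line or the Mandelbrot set.

**Remark 2:** Theorem 3 concerns the limiting set, as the theorem of Schmidt and Spitzer does. It does not prescribe the density of eigenvalues. In the construction, all but $O(n)$ of the $cn^2$ eigenvalues lie in any given neighborhood of $\mathbb T\cup\{0\}$.

## 6 Related Work

The starting point of this work is the convolution exponential of Hoogeboom et al. (2020). The trace expansion in Theorem 2(a) is classical and is used for flows by Behrmann et al. (2019). The new part of the dichotomy is (b).

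In one dimension, limiting spectra were described by Schmidt and Spitzer (1960). Multichannel versions under additional hypotheses are due to Widom (1974), Delvaux (2012), and Koekenbier and Schulz-Baldes (2026). In higher dimensions, Szegő-type theorems give the rate under conditions on the symbol (Böttcher and Silbermann, 2006). Beyond those conditions, Wang et al. (2024) propose the minimum of a Ronkin function for generic shapes or weak disorder, and Xiong et al. (2024) study the dependence on geometry. Our results concern squares without disorder, so they do not contradict the generic proposal. They show that no computable formula is valid for all multichannel kernels on squares.

The model for Theorem 2 is the result of Hochman and Meyerovitch (2010), who characterize the entropies of multidimensional shifts of finite type by a computability condition. Cubitt et al. (2015) prove that the many-body spectral gap is undecidable. Both constructions store a computation in the joint state of all sites, whereas a walker has only a state and one position. Grabowski (2014) builds group ring operators that decompose along the trajectories of a machine, and Fritz et al. (2014) study the computability of operator norms.

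Several ingredients are borrowed. Walkers are the two-dimensional automata of Blum and Hewitt (1967). Their use as counter machines on blank rectangles appears in Kari and Moore (2004), and the prime encoding is Minsky's (1967). Removing products by adding channels is the linearization trick of Higman (1940). For a fixed polynomial, Lemma 3 is in the spirit of Beraha et al. (1975).

## 7 Conclusion

We showed that the characteristic polynomials of a zero-padded multichannel $3\times3$ convolution can be programmed. Among computable real power series with $f(0)=1$, exponentials are consequently the only ones for which every rational kernel within the norm bound has a computable rate. Every other such series produces all limit-computable reals. In addition, inside any bounded window the limiting spectrum can be any conjugation-symmetric compact set. Whether either phenomenon occurs with a single channel and larger kernels remains open.

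## Broader Impact

This work is theoretical. It rules out a general size-independent formula for the log-determinant of zero-padded convolutions, which supports the use of restricted parametrizations in flows. It does not suggest that training would find the kernels constructed here.

## Appendix A: Details for Programs

*Proof of Lemma 2.* Represent $X$ by the position $(X,0)$. Each flowchart node gets its own block of states. The block begins with a *guard*, which stops unless $y=0$ and $x>0$. After the guard, emitting or stopping takes one state.

A fixed displacement is a fixed sequence of unit moves. The conditions $x\ge p$ and $x\le b-p$ are checked by making at most $p$ unit moves toward the wall, testing before each, and walking back. None of these operations contains a loop.

**Mul($p$).**

1. While $x>0$, move by $(-1,1)$.
2. While $y>0$: if $x\le b-p$, move by $(p,-1)$, and otherwise go to step 3. On reaching $y=0$, report success.
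3. While $x>0$, move by $(-p,1)$. Then, while $y>0$, move by $(1,-1)$. Report failure.

Step 1 ends at $(0,X)$. Step 2 preserves $x+py=pX$, so it ends at $(pX,0)$ exactly when $pX\le b$. Otherwise step 3 returns to $(0,X)$ and then to $(X,0)$.

**Div($p$).**

1. While $x\ge p$, move by $(-p,1)$.
2. If $x=0$, move by $(1,-1)$ while $y>0$ and report success. Otherwise, move by $(p,-1)$ while $y>0$ and report failure.

Step 1 ends at $(X\bmod p,\lfloor X/p\rfloor)$. The block therefore ends at $(X/p,0)$ if $p$ divides $X$, and at $(X,0)$ otherwise. Both Mul and Div take $O(n)$ steps.

**Sweep.**

1. While $x>0$: move up while $y<b$, move down while $y>0$, and execute $\sigma$ consecutive copies of "if $x>0$, move left".
2. Move right once.

This ends at $(1,0)$ after $\lceil X/\sigma\rceil$ passes. A pass has $2b$ vertical moves, each preceded by a test, and $O(\sigma)$ other steps. The total is $4bX/\sigma+O(n)$. This block has $O(\sigma)$ states, and the other blocks do not depend on $\sigma$.

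It remains to compare cycles. In every loop above, a complete pass moves the coordinate in the loop condition strictly toward the value at which the loop ends. Hence from any configuration, well formed or not, the walker dies, stops, or leaves its current block.

Every cycle of the walker therefore passes a guard, at a position $(X,0)$ with $1\le X\le b$. From there it follows the program exactly. Conversely, each cycle of the program is traced by exactly one cycle of the walker. For $n=1$ no guard can be passed, and neither has a cycle. ∎

## Appendix B: Details for Limiting Spectra

*Proof of Lemma 3.* Write $\nu=\nu_n$, let $F_n$ be the zero set of $P_n$, and let $Z_n$ be the zero set of $\lambda^\nu-P_n(\lambda)$. Fix $0<\delta<\tfrac14$. Since $\nu\sim n^2$, the following two estimates hold for large $n$:

$$|\lambda|\ge1+\delta\quad\Longrightarrow\quad|P_n(\lambda)|\le n|\lambda|^n<|\lambda|^\nu,\tag{6}$$

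$$|\lambda|\le1-\delta,\ \ \operatorname{dist}(\lambda,F_n)\ge\frac\delta{4n}\quad\Longrightarrow\quad|P_n(\lambda)|\ge\Big(\frac\delta{4n}\Big)^n>(1-\delta)^\nu\ge|\lambda|^\nu.\tag{7}$$

Thus every point of $Z_n$ is within $\delta$ of $F_n\cup\mathbb T$.

For the other direction, call a circle *good* if its distance from $F_n$ is at least $\delta/(4n)$. For a given center, each of the at most $n$ points of $F_n$ rules out an interval of radii of length at most $\delta/(2n)$. So every interval of length $\delta$ contains the radius of a good circle.

If $\zeta\in F_n$ and $|\zeta|\le1-2\delta$, take a good circle about $\zeta$ with radius in $(0,\delta)$. By (7) and Rouché's theorem, it encloses a point of $Z_n$.

Next take a good circle about $0$ with radius in $(1-2\delta,1-\delta)$. By the same argument it encloses at most $n$ zeros of $\lambda^\nu-P_n$, counted with multiplicity. This holds for every $\delta$, and $n/\nu\to0$. Together with (6), it shows that every weak limit of the normalized zero counting measures is a probability measure on $\mathbb T$.

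By Newton's identities, the $k$-th power sum of the zeros vanishes for $1\le k<\nu-n$. All nonconstant Fourier coefficients of a weak limit therefore vanish, and the measures converge to the uniform measure on $\mathbb T$. By compactness, for large $n$ every point of $\mathbb T$ is within $\delta$ of $Z_n$.

Finally, $F_n$ converges to a subset of the closed unit disk. So for large $n$, its points with $|\zeta|>1-2\delta$ are within $2\delta$ of $\mathbb T$. The Hausdorff distance between $Z_n$ and $F_n\cup\mathbb T$ is therefore eventually at most $3\delta$. Since $F_n\cup\mathbb T\to K$ and $\delta$ was arbitrary, $Z_n\to K$. ∎
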